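# WELL-CONDITIONED NONLINEAR KERNELS CAN ACCELERATE THE PROXIMAL PREDICTION-CORRECTION ALGORITHM BY A SQUARE ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the choice of kernel can speed up Li's approximate nonlinear proximal prediction-correction algorithm on a fixed problem. The condition number of the kernel is bounded, the proximal parameters lie in a fixed positive interval, and the accuracy $\delta$ is the distance to the solution set divided by the diameter of the feasible set. We give a family of affine monotone variational inequalities on a box in $R^n$, including skew-symmetric ones, on which every quadratic kernel needs at least order $n^2$ iterations from the worst starting point. On the same problems, the entropy and every kernel $\sum_i\phi(x_i)$ with nonvanishing $\phi'''$ need exactly order $n/\delta$ iterations, for small $\delta\ge 1/n$. These bounds hold for all admissible relative errors. Conversely, on any maximal monotone problem over a compact set, a change of kernel gains at most a square root, up to a logarithmic factor and a factor two in the accuracy.

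2020 Mathematics Subject Classification: 47H05, 47J20, 65K15, 35L65.

Key words and phrases: Maximal monotone operator, Bregman kernel, prediction-correction method, iteration complexity, conservation law.

## 1. Introduction

Let $T$ be a maximal monotone operator on $R^n$, and let $\Omega$ be a compact convex set with diameter $R$ and normal cone operator $N_\Omega$. We consider the problem of finding a zero of $\hat T=T+N_\Omega$.

**Assumption 1.1.** *The interior of $\Omega$ meets the relative interior of $\operatorname{dom}T$.*

Then $\hat T$ is maximal monotone with bounded domain, so its zero set $\Omega^*$ is nonempty and compact.

Eckstein [7, 8] studied the proximal point algorithm with a Bregman kernel $h$, in exact form and with summable errors. Solodov and Svaiter [16] and Li [13] allowed a constant relative error by adding a correction step. We work with Li's algorithm and normalization. Let $\mathcal H_L$ be the class of kernels that are twice differentiable near $\Omega$ and satisfy
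$$I\preceq\nabla^2h(x)\preceq LI\qquad\forall\,x\in\Omega .$$
Let $\mu>0$ be any constant with $\nabla^2h\succeq\mu I$ on $\Omega$. Fix $\eta\in[0,1)$, $\gamma\in[1,2)$ and $0<\underline\beta\le\overline\beta$.

Given $x^k\in\Omega$ and $\beta_k\in[\underline\beta,\overline\beta]$, the prediction step finds $\tilde x^k\in\Omega$, $y^k\in T(\tilde x^k)$ and $e^k$ such that, with
$$u^k=x^k-\tilde x^k,\qquad d^k=\nabla h(x^k)-\nabla h(\tilde x^k)+e^k,$$
one has
$$d^k-\beta_ky^k\in N_\Omega(\tilde x^k),\qquad \|e^k\|\le\mu\eta\|u^k\|.\tag{1.1}$$
The correction step chooses $\gamma_k\in[1,\gamma]$ and determines $x^{k+1}$ from
$$\nu^k:=\nabla h(x^k)-\nabla h(x^{k+1})-\alpha_k\beta_ky^k\in N_\Omega(x^{k+1}),\qquad \alpha_k=\gamma_k\frac{\langle u^k,d^k\rangle}{\|d^k\|^2}.\tag{1.2}$$
If $u^k=0$, then $x^k\in\Omega^*$, and we put $\alpha_k=1$ and $x^{k+1}=x^k$.

Any sequence obtained in this way is called a *run*. Every run converges to a point of $\Omega^*$ [13, Theorem 3.3]. The upper bound $\overline\beta$ is not needed for convergence. It is needed to compare iteration counts, because one exact Euclidean step with a large parameter reaches any prescribed accuracy.

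For a run, let $\tau(\delta)$ be the first $k$ with $\operatorname{dist}(x^k,\Omega^*)\le\delta R$. Define
$$\overline N_h(\delta)=\sup_{x^0\in\Omega}\ \sup_{\text{runs from }x^0}\tau(\delta),\qquad \underline N_h(\delta)=\sup_{x^0\in\Omega}\ \inf_{\text{runs from }x^0}\tau(\delta).$$
Our upper bounds concern $\overline N_h$ and our lower bounds concern $\underline N_h$. Thus neither depends on how the errors and parameters are selected.

Li lists three examples of kernels: quadratic forms, powers and the entropy, the last two on compact subsets of the open positive orthant. The paper [13] ends by calling for a study of the choice of $h$. A kernel is known to affect the rate when it is adapted to a non-Euclidean norm [4], when its curvature matches that of an objective without Lipschitz gradient [3], or when it is singular at a boundary solution [2]. These mechanisms are absent in $\mathcal H_L$, where all Bregman distances agree up to the factor $L$. For the Euclidean kernel, an error bound with constant $\kappa$ gives convergence on the time scale $\kappa^2$ [15], and this is sharp [11]. Related lower bounds hold for stationary linear one-step methods [9], while restarted averaging reaches the time scale $\kappa$ on bilinear problems [1].

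One might therefore expect the kernel to matter only through constants depending on $L$. Our first purpose is to show that it can change the order of the iteration count, already for Li's three examples. We use the following problems. Indices are taken modulo $n$, $S$ is the cyclic shift $(Sw)_i=w_{i-1}$, and $\mathbf 1=(1,\dots,1)^T$.

**Assumption 1.2.** *The dimension $n\ge3$ is odd, $\Omega=[a,b]^n$, and*
$$T(x)=A_\theta(x-x^\circ),\qquad A_\theta=(I-S)\big((1-\theta)I+\theta S\big)^{-1},$$
*where $\theta\in[0,\frac12]$, $\rho>0$, and $x^\circ$ is any point of $[a+\rho,b-\rho]^n$.*

**Example 1.** *For $\theta=0$ we have $A_0=I-S$, which gives the fixed point problem for a translated cyclic shift.*

**Example 2.** *For $\theta=\frac12$ we have $A_{1/2}=2\sum_{j=1}^{n-1}(-1)^jS^j$. This is twice the skew-symmetric payoff matrix of rock-paper-scissors with $n$ strategies.*

**Assumption 1.3.** *The kernel is $h(x)=\sum_i\phi(x_i)$, where $\phi$ is $C^3$ near $[a,b]$, and $1\le\phi''\le L$ and $\phi'''\ne0$ everywhere on $[a,b]$.*

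**Example 3.** *If $a>0$, suitable positive multiples of $t\log t-t$ and of $t^q/q$ ($q>1$, $q\neq2$) satisfy Assumption 1.3. For the entropy on $[a,1]$ we have $L=1/a$, which may be arbitrarily close to $1$.*

Under Assumption 1.2 we prove the following bounds. The positive constants $c,C,\delta_1$ do not depend on $n$, $\theta$, $x^\circ$ or $\delta$.

| Kernel in $\mathcal H_L$ | Accuracy | Iterations from the worst starting point |
|---|---|---|
| quadratic | $\delta\le\delta_1$ | at least $cn^2$ |
| as in Assumption 1.3 | $1/n\le\delta\le\delta_1$ | between $cn/\delta$ and $Cn/\delta$ |
| arbitrary | $\delta\le\delta_1$ | at least $cn$ |

The quadratic kernel may be nondiagonal and chosen with full knowledge of the problem. The nonlinear kernel uses no such knowledge. To our knowledge, this is the first polynomial advantage of a nonlinear kernel over all quadratic kernels in which both have bounded condition number.

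Our second purpose is to show that this gain is the largest possible. Under Assumption 1.1 alone, any two kernels $h,h'\in\mathcal H_L$ satisfy
$$\overline N_{h'}(2\delta)\le C\big(1+\underline N_h(\delta)\big)^2\log(2/\delta),\qquad 0<\delta<1 .$$

**Remark 1.1.** The idea comes from conservation laws. The matrix $A_\theta$ is a discrete derivative on a circle of length $n$, so for constant $x^\circ$ a run resembles a solution of $\partial_t\phi'(x)+\partial_sx=0$. If $\phi$ is quadratic, waves keep their shape and decay only through numerical viscosity. If $\phi'''\ne0$, they steepen into shocks, and periodic solutions decay like $n/t$ (Lax [12], Oleinik [14]).

The classical proofs use explicit formulas or a maximum principle, which are not available for (1.1)–(1.2). We use instead a weighted discrete form of the interaction functional of Varadhan, as employed by Golse and Perthame [10]. It is a quantitative version of Tartar's compensated compactness argument [17]. Our lower bound adapts the relative entropy method of Dafermos [6]. The square-root limit is analogous to the one for lifted Markov chains [5].

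## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$ norm, and
$$D(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle .$$
On $\Omega$ we have $\frac12\|z-x\|^2\le D(z,x)\le\frac L2\|z-x\|^2$. We shall use the identity
$$D(z,x)-D(z,x')=D(x',x)+\langle\nabla h(x)-\nabla h(x'),x'-z\rangle .\tag{2.1}$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $L,\eta,\gamma,\underline\beta,\overline\beta$, and also on $a,b,\rho$ under Assumption 1.2 and on $\phi$ under Assumption 1.3. Put
$$\lambda_k=\alpha_k\beta_k,\qquad s^k=x^{k+1}-x^k,$$
so that $x^{k+1}-\tilde x^k=s^k+u^k$. The first lemma refines [13, Theorem 3.1] by retaining terms that are discarded there.

**Lemma 2.1.** *Let $h\in\mathcal H_L$. Along every run, $c\le\lambda_k\le C$ and $\|d^k\|\le 2L\|u^k\|$. For $z\in\Omega$,*
$$D(z,x^k)-D(z,x^{k+1})\ge c\big(\|u^k\|^2+\|s^k\|^2\big)+\lambda_k\langle y^k,\tilde x^k-z\rangle+\langle\nu^k,x^{k+1}-z\rangle .\tag{2.2}$$
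*Moreover,*
$$\langle\nu^k,s^k+u^k\rangle\le C\big(\|u^k\|^2+\|s^k\|^2\big),\tag{2.3}$$
*and for $y\in\hat T(z)$,*
$$D(z,x^{k+1})\le D(z,x^k)-\lambda_k\langle y,x^{k+1}-z\rangle+C\|y\|^2.\tag{2.4}$$

*Proof.* We omit the index $k$ where possible. The case $u=0$ is immediate, so let $u\neq0$. By (1.1), $\langle u,d\rangle\ge(1-\eta)\|u\|^2$ and $\|d\|\le2L\|u\|$. Hence
$$\frac{1-\eta}{4L^2}\le\alpha_k\le\frac{2}{1-\eta}.$$
Testing the inclusion in (1.1) at $x^{k+1}$ gives
$$\lambda_k\langle y^k,s+u\rangle\ge\alpha_k\langle d,s+u\rangle .\tag{2.5}$$
By (2.1) and (1.2), the left side of (2.2) equals
$$D(x^{k+1},x^k)+\lambda_k\langle y^k,s+u\rangle+\lambda_k\langle y^k,\tilde x^k-z\rangle+\langle\nu,x^{k+1}-z\rangle .$$
The sum of the first two terms is at least
$$\tfrac12\|s\|^2+\alpha_k\langle d,s+u\rangle=\tfrac12\|s+\alpha_kd\|^2+\alpha_k\big(1-\tfrac{\gamma_k}2\big)\langle u,d\rangle\ge c(\|u\|^2+\|s\|^2).$$
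This proves (2.2). By (1.2) and (2.5),
$$\langle\nu,s+u\rangle\le\langle\nabla h(x^k)-\nabla h(x^{k+1})-\alpha_kd,\,s+u\rangle,$$
which gives (2.3). Finally, $y^k\in\hat T(\tilde x^k)$, so monotonicity yields
$$\langle y^k,\tilde x^k-z\rangle\ge\langle y,x^{k+1}-z\rangle-\langle y,s+u\rangle .$$
Insert this in (2.2), drop the nonnegative last term, and apply Young's inequality to obtain (2.4). □

For $z\in\Omega^*$ all terms on the right of (2.2) are nonnegative, so $D(z,x^k)$ is nonincreasing.

**Lemma 2.2.** *Let Assumption 1.2 hold. If $y=A_\theta v$ and $w=v+\theta y$, then*
$$y_i=w_i-w_{i-1},\qquad v_i=(1-\theta)w_i+\theta w_{i-1},\tag{2.6}$$
$$v_iy_i=\tfrac12(w_i^2-w_{i-1}^2)+(\tfrac12-\theta)y_i^2.\tag{2.7}$$
*The operator $T$ is maximal monotone, and $\Omega^*=\Omega\cap(x^\circ+\operatorname{span}\{\mathbf 1\})$.*

*Proof.* The matrix $(1-\theta)I+\theta S$ is invertible because $n$ is odd. The vector $w=((1-\theta)I+\theta S)^{-1}v$ satisfies (2.6), and hence equals $v+\theta y$. Identity (2.7) follows from (2.6). Summing it gives $\langle v,A_\theta v\rangle=(\frac12-\theta)\|y\|^2\ge0$. Thus the continuous map $T$ is maximal monotone. Also, $\ker A_\theta=\operatorname{span}\{\mathbf 1\}$.

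If $\nu\in N_\Omega(x)$, then $\nu_i>0$ forces $x_i=b$ and $\nu_i<0$ forces $x_i=a$. Therefore
$$\nu_i(x_i-z_i)\ge0\quad\forall\,z\in\Omega,\qquad \langle\nu,x-x^\circ\rangle\ge\rho\|\nu\|_1.\tag{2.8}$$
For $x\in\Omega^*$ we may take $\nu=-T(x)$. Monotonicity and (2.8) then give $T(x)=0$. The converse inclusion is clear. □

## 3. Convergence rate

Assumptions 1.2 and 1.3 hold throughout this section, so $R=(b-a)\sqrt n$. After the reflection $x\mapsto-x$, if necessary, we have $\phi'''<0$. A run uses $\phi$ only on $[a,b]$. We may therefore redefine it outside $[a,b]$ so that it is $C^3$ on $J=[2a-b,2b-a]$, with $\phi'''<0$ and $\phi''\ge\frac12$ on $J$.

Fix a run with limit $x^\infty$, and set
$$r_k=\sqrt{2D(x^\infty,x^k)}\big/R .$$
This sequence is nonincreasing, $r_k\le\sqrt L$, and $\|x^k-x^\infty\|\le r_kR$. We estimate the time needed to halve $r:=r_0$, assuming $r\ge1/n$.

Let $\epsilon\in(0,1)$ be a parameter. The constants $c,C$ do not depend on $\epsilon$ until it is fixed at the end of the section. Put
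$$K=\lceil\epsilon^{-8}n/r\rceil,\qquad g_i^k=|u_i^k|+|s_i^k|.\tag{3.1}$$
Without constraints, $\sum_i\phi'(x_i^k)$ would be conserved. We first find a block of iterations on which it is nearly constant.

**Lemma 3.1.** *There are a block $\mathcal I=\{k_0,\dots,k_0+K-1\}$ with $k_0\le CK/\epsilon$ and a point $z=x^\infty+t\mathbf 1\in J^n$ such that, with $v^k=x^k-z$,*
$$\sup_k\|v^k\|^2\le Cnr^2,\qquad\sum_{k\ge0}\|\nu^k\|_1\le Cnr,\tag{3.2}$$
$$\sum_{k\ge0}\Big(\|g^k\|^2+(\tfrac12-\theta)\|y^k\|^2+\sum_i|\nu_i^kv_i^{k+1}|\Big)\le Cnr^2,\tag{3.3}$$
$$\Big|\sum_i\big(\phi'(x_i^k)-\phi'(z_i)\big)\Big|\le\epsilon nr\qquad\forall\,k\in\mathcal I.\tag{3.4}$$

*Proof.* The partial derivatives of $D(x^\circ,\cdot)$ are bounded by $L(b-a)$ on $\Omega$. Summing (2.2) with reference point $x^\circ$ and using (2.8), we obtain
$$\rho\sum_k\|\nu^k\|_1\le D(x^\circ,x^0)-D(x^\circ,x^\infty)\le C\|x^0-x^\infty\|_1\le Cnr .$$
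Summing (2.2) with reference point $x^\infty$, and using (2.7) and (2.8), gives (3.3) with $x^\infty$ in place of $z$.

Let $\Lambda_k=\frac1n\sum_i\phi'(x_i^k)$. Since $\sum_iy_i^k=0$, (1.2) gives $\sum_k|\Lambda_{k+1}-\Lambda_k|\le C_1r$ for a constant $C_1\ge1$. Among the first $\lceil C_1/\epsilon\rceil$ consecutive blocks of $K$ steps, there is one on which the variation of $\Lambda_k$ is at most $\epsilon r$. Call it $\mathcal I$.

By the intermediate value theorem there is $t$ with $|t|\le b-a$ and $\frac1n\sum_i\phi'(x_i^\infty+t)=\Lambda_{k_0}$. This proves (3.4). Moreover,
$$\tfrac12|t|\le|\Lambda_{k_0}-\lim_k\Lambda_k|\le C_1r .$$
The first bound in (3.2) follows. Replacing $x^\infty$ by $z$ changes the left side of (3.3) by at most $|t|\sum_k\|\nu^k\|_1\le Cnr^2$. □

The point $z$ may lie outside $\Omega$, but $T(x)=A_\theta(x-z)$ still holds. Define $\tilde v^k=\tilde x^k-z$ and $w^k=\tilde v^k+\theta y^k$, and let
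$$P_i^k=\int_0^{v_i^k}\phi''(z_i+\xi)\,d\xi,\qquad G_i^k=\int_0^{v_i^k}\xi\,\phi''(z_i+\xi)\,d\xi .$$
Thus $P_i^k=\phi'(x_i^k)-\phi'(z_i)$, and $G_i^k=D_\phi(z_i,x_i^k)$ is the scalar Bregman distance. We have $|P_i^k|\le C|v_i^k|$ and $0\le G_i^k\le C(v_i^k)^2$. By (3.2),
$$\|P^k\|_1\le Cnr,\qquad\|G^k\|_1\le Cnr^2.\tag{3.5}$$
Both quantities obey conservation laws up to summable remainders.

**Lemma 3.2.** *There are vectors $E^k$ with $\sum_k\|E^k\|_1\le Cnr^2$ such that*
$$P_i^{k+1}-P_i^k=-\lambda_k(w_i^k-w_{i-1}^k)-\nu_i^k,\tag{3.6}$$
$$G_i^{k+1}-G_i^k=-\tfrac12\lambda_k\big((w_i^k)^2-(w_{i-1}^k)^2\big)+E_i^k.\tag{3.7}$$

*Proof.* Equation (3.6) follows from (1.2) and (2.6). The scalar case of (2.1) gives
$$G_i^{k+1}-G_i^k=(P_i^{k+1}-P_i^k)\,v_i^{k+1}-D_\phi(x_i^{k+1},x_i^k).$$
Substitute $v^{k+1}=\tilde v^k+s^k+u^k$ and use (3.6) and (2.7). This gives (3.7) with
$$\begin{aligned}E_i^k={}&-D_\phi(x_i^{k+1},x_i^k)+(P_i^{k+1}-P_i^k)(s_i^k+u_i^k)+\nu_i^k(s_i^k+u_i^k)\\&-\nu_i^kv_i^{k+1}-\lambda_k(\tfrac12-\theta)(y_i^k)^2 .\end{aligned}$$
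The first two terms are bounded in absolute value by $C(g_i^k)^2$. The third is nonnegative by (2.8), and its sum over $i$ is at most $C\|g^k\|^2$ by (2.3). The assertion now follows from (3.3). □

The next lemma is the only place where $\phi'''\ne0$ is used.

**Lemma 3.3.** *If $\epsilon\le c$, then $V:=\sum_{k\in\mathcal I}\|v^k\|_4^4\le C\epsilon^4Knr^4$.*

*Proof.* Set $H=\sum_i\phi''(z_i)$ and $m_i=\phi''(z_i)/H$. Then $H\ge n/2$ and $m_i\le C/n$. For a vector $q$, write $[q]=\sum_im_iq_i$, and let $q^2$ be its coordinatewise square.

*Step 1: the interaction functional.* For $1\le i,j\le n$ put
$$B_{ij}=\chi_{\{i\le j\}}+\sum_{l<i}m_l-\sum_{l<j}m_l\in[0,1],$$
where $\chi$ denotes the indicator. Since $q_0=q_n$, summation by parts gives
$$\sum_iB_{ij}(q_i-q_{i-1})=q_j-[q],\qquad\sum_jB_{ij}(q_j-q_{j-1})=[q]-q_{i-1}.\tag{3.8}$$
Let $W_k=\langle P^k,BG^k\rangle$. Then
$$W_{k+1}-W_k=\langle P^{k+1}-P^k,BG^k\rangle+\langle P^{k+1},B(G^{k+1}-G^k)\rangle .$$
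By (3.6)–(3.8), the right side equals
$$\lambda_k\Psi_k-\langle\nu^k,BG^k\rangle+\langle P^{k+1},BE^k\rangle,$$
where, omitting the superscript $k$,
$$\Psi_k=\tfrac12\sum_iP_i^{k+1}\big(w_{i-1}^2-[w^2]\big)-\sum_iG_i\big(w_i-[w]\big).$$
We have $|\langle p,Bq\rangle|\le\|p\|_1\|q\|_1$ for all $p,q$. Hence (3.2), (3.5) and Lemma 3.2 imply
$$\sum_{k\in\mathcal I}\lambda_k\Psi_k\le Cn^2r^3.\tag{3.9}$$

*Step 2: the main term.* Replacing $P^{k+1}$ by $P$, and $w_i,w_{i-1}$ by $v_i$, turns $\Psi_k$ into
$$\Phi_k=\sum_iv_i\big(\tfrac12P_iv_i-G_i\big)+[v]\sum_iG_i-\tfrac12[v^2]\sum_iP_i .$$
Integration by parts shows that
$$v_i\big(\tfrac12P_iv_i-G_i\big)=-\frac{v_i^4}{2}\int_0^1\xi(1-\xi)\,\phi'''(z_i+\xi v_i)\,d\xi\ge c\,v_i^4 .$$
Since $\phi'$ is concave, $P_i\le\phi''(z_i)v_i$, and so $[v]\ge H^{-1}\sum_iP_i$. Because $G_i\ge0$, the sum of the last two terms of $\Phi_k$ is at least
$$\frac{\sum_iP_i}{H}\sum_i\Big(G_i-\tfrac12\phi''(z_i)v_i^2\Big).$$
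For $k\in\mathcal I$ this is at least $-C\epsilon r\sum_i|v_i|^3$, by (3.4) and Taylor's formula. Young's inequality now gives
$$\Phi_k\ge c\|v^k\|_4^4-C\epsilon^4nr^4\qquad\forall\,k\in\mathcal I.\tag{3.10}$$

*Step 3: the replacement error.* Put $f_i=g_i+|\nu_i|$. We have $|P_i^{k+1}-P_i|\le Lg_i$, so (1.2) gives $|y_i|\le Cf_i$. Since $w_i=v_i-u_i+\theta y_i$ and $w_{i-1}=w_i-y_i$,
$$|w_i-v_i|+|w_{i-1}-v_i|\le Cf_i .$$
Use these bounds term by term. For the terms containing $[\,\cdot\,]$, use also $m_i\le C/n$, $[v^2]\le Cr^2$ and (3.5). The result is
$$|\Psi_k-\Phi_k|\le C\sum_i\Big\{\big(|v_i^{k+1}|+r\big)\big(|v_i|f_i+f_i^2\big)+(v_i^2+r^2)f_i\Big\}.$$
Since $f_i^2\le2g_i^2+2\nu_i^2$, we may treat $g_i$ and $\nu_i$ separately.

The numbers $|v_i|$, $g_i$ and $r$ are bounded by $C$, and $|v_i^{k+1}|\le|v_i|+g_i$. So the contribution of $g_i$ is at most
$$C(v_i^2+r^2)g_i+Cg_i^2\le C\epsilon^4(v_i^4+r^4)+C\epsilon^{-4}g_i^2 .$$
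By (3.2), $|v_i|,|v_i^{k+1}|\le C\sqrt n\,r$ and $|\nu_i|\le Cnr$. So the contribution of $\nu_i$ is at most
$$Cnr^2|\nu_i|+Cnr\,|\nu_iv_i^{k+1}| .$$
Summing, and applying (3.2) and (3.3), we get
$$\sum_{k\in\mathcal I}|\Psi_k-\Phi_k|\le C\epsilon^4(V+Knr^4)+C\epsilon^{-4}nr^2+Cn^2r^3.\tag{3.11}$$

Now combine (3.9)–(3.11), using $c\le\lambda_k\le C$ and $nr\ge1$. For small $\epsilon$ the term $C\epsilon^4V$ can be absorbed, which leaves
$$V\le C\epsilon^4Knr^4+C\epsilon^{-4}n^2r^3 .$$
By (3.1), $\epsilon^{-4}n^2r^3\le\epsilon^4Knr^4$. This proves the lemma. □

**Theorem 3.4.** *Under Assumptions 1.2 and 1.3,*
$$\overline N_h(\delta)\le Cn/\delta\qquad\text{for }1/n\le\delta<1 .$$
*More precisely, for such $\delta$ every run satisfies $\|x^k-x^\infty\|\le\delta R$ for all $k\ge Cn/\delta$.*

*Proof.* We continue with $r=r_0\ge1/n$. By Lemma 3.3 and Hölder's inequality,
$$\frac1K\sum_{k\in\mathcal I}\|v^k\|\le C\epsilon r\sqrt n .\tag{3.12}$$
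We next show that $z$ is close to $\Omega^*$. Consider
$$\bar x=\sum_{k\in\mathcal I}\lambda_k\tilde x^k\Big/\sum_{k\in\mathcal I}\lambda_k\in\Omega .$$
By (3.3), $K^{-1}\sum_{k\in\mathcal I}\|u^k\|\le Cr\sqrt{n/K}$. Since $K\ge c\epsilon^{-8}n$, (3.12) gives $\|\bar x-z\|\le C\epsilon r\sqrt n$.

Sum (3.6) over $k\in\mathcal I$ and over an arc of coordinates. By (3.2) and (3.5),
$$\Big|\sum_{k\in\mathcal I}\lambda_k(w_i^k-w_j^k)\Big|\le Cnr\qquad\forall\,i,j .$$
By (2.6), the same bound holds with $\tilde v^k$ in place of $w^k$. Thus any two coordinates of $\bar x-z$ differ by at most $Cnr/K\le C\epsilon r$. Together with the Euclidean bound, this gives
$$\sigma:=\|\bar x-z\|_\infty\le C\epsilon r .$$

Suppose that $t\ge0$; the other case is symmetric. Put $z'=x^\infty+\max(t-\sigma,0)\mathbf 1$. Either $z'=x^\infty$, or $x^\infty\le z'\le\bar x$ coordinatewise. Hence $z'\in\Omega$, and $z'\in\Omega^*$ by Lemma 2.2. Also $\|z'-z\|_\infty\le\sigma$.

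By (3.12), some $k\in\mathcal I$ therefore satisfies $\|x^k-z'\|\le C\epsilon r\sqrt n$. Since $D(z',x^\infty)\le D(z',x^k)$, we have $\|x^\infty-z'\|\le\sqrt L\,\|x^k-z'\|$. It follows that $r_k\le C\epsilon r$. Fix $\epsilon$ so small that Lemma 3.3 applies and $C\epsilon\le\frac12$. Then $r$ is halved within $k_0+K\le Cn/r$ steps.

A tail of a run is again a run, so the argument can be repeated as long as $r_k>\delta$. The starting values of the successive stages all exceed $\delta$, and each is at most half of the preceding one. The total number of steps is thus at most $2Cn/\delta$. □

## 4. Two limits on acceleration

The first limit shows that quadratic kernels are slow on these problems, and that Theorem 3.4 is sharp in both $n$ and $\delta$.

**Theorem 4.1.** *Let Assumption 1.2 hold. Suppose that $h\in\mathcal H_L$ is $C^3$ near $\Omega$ and that*
$$|\nabla^3h(x)[p,q,s]|\le M\|p\|\,\|q\|\,\|s\|_\infty\qquad\forall\,x\in\Omega,\ \ p,q,s\in R^n.\tag{4.1}$$
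*There are $c>0$ and $\delta_0\in(0,1)$, depending only on $L,\eta,\gamma,\underline\beta,\overline\beta,a,b,\rho$, such that*
$$\underline N_h(\delta)\ge\frac{c\,n^2}{1+Mn\delta}\qquad\text{for }0<\delta\le\delta_0 .$$

*Proof.* We construct a slowly rotating curve and show that every run starting on it stays close to it.

Let $Q=\nabla^2h(x^\circ)$. The matrix $Q^{-1/2}A_{1/2}Q^{-1/2}$ is skew-symmetric, and its null space is spanned by $Q^{1/2}\mathbf 1$. The singular values of $A_{1/2}$ are $2|\tan(\pi j/n)|$, $0\le j<n$, and $\|Q^{-1/2}\|\le1$. So the least positive singular value $\omega$ of $Q^{-1/2}A_{1/2}Q^{-1/2}$ is at most $C/n$. A corresponding invariant plane provides a curve $\xi(t)=\xi_1\cos\omega t+\xi_2\sin\omega t$ with
$$Q\dot\xi=-A_{1/2}\xi,\qquad\langle\xi,Q\xi\rangle=n,\qquad\langle\xi,Q\mathbf 1\rangle=0 .$$
In particular, $\|\xi\|\le\sqrt n$ and $\operatorname{dist}(\xi,\operatorname{span}\{\mathbf 1\})\ge\sqrt{n/L}$.

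For any curve of this trigonometric form, differentiation multiplies the maximum over $t$ of each norm by $\omega$. Hence $y=A_{1/2}\xi=-Q\dot\xi$ satisfies $\|y\|\le Cn^{-1/2}$ and $\|y\|_1\le C$. By (2.6), any two coordinates of $\xi$ differ by at most $C$, and so $\|\xi\|_\infty\le C$.

Put $\zeta=\xi+(\frac12-\theta)y$. By (2.6), $A_\theta\zeta=y$, and therefore $Q\dot\zeta+A_\theta\zeta=(\frac12-\theta)Q\dot y$. The vector $y$ is orthogonal to $\xi$ and to $\mathbf 1$. For all $t$ we thus have
$$\operatorname{dist}(\zeta,\operatorname{span}\{\mathbf 1\})\ge\sqrt{n/L},\tag{4.2}$$
$$\|\zeta\|_\infty\le C,\qquad\|\dot\zeta\|_\infty\le C/n,\qquad\|\ddot\zeta\|+\|Q\dot\zeta+A_\theta\zeta\|\le Cn^{-3/2}.$$

Let $\sigma=4\sqrt L\,(b-a)\delta$. If $\delta_0$ is small, the curve $x^\circ+\sigma\zeta(t)$ lies in $\Omega$. Take any run from $x^0=x^\circ+\sigma\zeta(0)$, and define
$$z^k=x^\circ+\sigma\zeta\Big(\sum_{l<k}\lambda_l\Big),\qquad\Delta^k=z^{k+1}-z^k,\qquad F_k=D(z^k,x^k).$$
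Then $F_0=0$, and the preceding bounds give
$$\|\Delta^k\|_\infty\le\frac{C\sigma}{n},\qquad\|T(z^k)\|\le\frac{C\sigma}{n^{1/2}},\qquad\|Q\Delta^k+\lambda_kT(z^k)\|\le\frac{C\sigma}{n^{3/2}}.\tag{4.3}$$

Suppose that $F_k\le n\sigma^2$, and put $q=x^{k+1}-z^k$. By (2.4),
$$\tfrac12\|q\|^2\le D(z^k,x^{k+1})\le F_k-\lambda_k\langle T(z^k),q\rangle+C\sigma^2/n .\tag{4.4}$$
This implies $\|q\|\le C\sigma\sqrt n$. By the definition of $D$,
$$F_{k+1}=D(z^k,x^{k+1})+D(z^{k+1},z^k)-\langle\nabla h(x^{k+1})-\nabla h(z^k),\Delta^k\rangle ,$$
and $D(z^{k+1},z^k)\le C\sigma^2/n$. The segment $[z^k,x^{k+1}]$ lies within distance $C\sigma\sqrt n$ of $x^\circ$. So (4.1) gives
$$|\langle\nabla h(x^{k+1})-\nabla h(z^k)-Qq,\Delta^k\rangle|\le CM\sigma\sqrt n\,\|q\|\,\|\Delta^k\|_\infty\le CM\sigma^3 .$$
Combining these relations with (4.3) and (4.4), we obtain
$$\begin{aligned}F_{k+1}&\le F_k-\langle Q\Delta^k+\lambda_kT(z^k),q\rangle+C\sigma^2/n+CM\sigma^3\\&\le F_k+Cn\sigma^2\,\frac{1+Mn\delta}{n^2}.\end{aligned}$$
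By induction, $F_k\le n\sigma^2/(8L)$ for all $k\le cn^2/(1+Mn\delta)$. For these $k$ we have $\|x^k-z^k\|\le\frac12\sigma\sqrt{n/L}$. By (4.2) and Lemma 2.2,
$$\operatorname{dist}(x^k,\Omega^*)\ge\tfrac12\sigma\sqrt{n/L}=2\delta R .$$
This proves the theorem. □

The second limit applies to every problem. Fast convergence with one kernel forces an error bound, and Rockafellar's argument [15] turns that bound into a rate for all other kernels.

**Theorem 4.2.** *Under Assumption 1.1, all $h,h'\in\mathcal H_L$ and $\delta\in(0,1)$ satisfy*
$$\overline N_{h'}(2\delta)\le C\big(1+\underline N_h(\delta)\big)^2\log(2/\delta),$$
*where $C$ depends only on $L,\eta,\gamma,\underline\beta,\overline\beta$.*

*Proof.* We may assume that $N=1+\underline N_h(\delta)$ is finite. Let $y\in\hat T(z)$. Some run with kernel $h$ and $x^0=z$ comes within $\delta R$ of $\Omega^*$ in at most $N$ steps. For this run put $m=\max_{k\le N}\|x^k-z\|$. Summing (2.4) gives
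$$\tfrac12m^2\le CN\|y\|m+CN\|y\|^2,$$
so $m\le CN\|y\|$. Consequently,
$$\operatorname{dist}(z,\Omega^*)\le\delta R+CN\|y\|\qquad\text{whenever }y\in\hat T(z).\tag{4.5}$$

Now take any run with kernel $h'$. By (1.1), $d^k/\beta_k\in\hat T(\tilde x^k)$. So (4.5) and Lemma 2.1 give
$$\operatorname{dist}(x^k,\Omega^*)\le\delta R+CN\|u^k\| .$$
For $k<\tau(2\delta)$ it follows that $\|u^k\|\ge c\operatorname{dist}(x^k,\Omega^*)/N$.

Let $F_k=\min_{z\in\Omega^*}D(z,x^k)$, where $D$ is now formed with $h'$. For $k<\tau(2\delta)$, (2.2) yields
$$F_{k+1}\le F_k-c\|u^k\|^2\le(1-c/N^2)F_k .$$
Since $F_0\le LR^2/2$, and $F_k>2\delta^2R^2$ for $k<\tau(2\delta)$, the assertion follows. □

**Corollary 4.3.** *Let Assumption 1.2 hold, let $h\in\mathcal H_L$, and let $0<\delta\le\delta_1:=\delta_0/2$.*

(i) *If $h$ is quadratic, then $\underline N_h(\delta)\ge cn^2$.*

(ii) *If $h$ satisfies Assumption 1.3 and $\delta\ge1/n$, then $cn/\delta\le\underline N_h(\delta)\le\overline N_h(\delta)\le Cn/\delta$.*

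(iii) *In every case, $\underline N_h(\delta)\ge cn$.*

*For every $L>1$, the exponent $2$ in Theorem 4.2 is best possible.*

*Proof.* Part (i) is Theorem 4.1 with $M=0$. For (ii), use Theorem 3.4, and Theorem 4.1 with $M=\max_{[a,b]}|\phi'''|$.

For (iii), apply Theorem 4.2 at accuracy $\delta_1$ with $h'=\frac12\|\cdot\|^2$. Together with Theorem 4.1 for $h'$, it gives $(1+\underline N_h(\delta_1))^2\ge cn^2$. Also $\underline N_h(\delta)\ge\underline N_h(\delta_1)\ge1$, because Theorem 4.1 provides a point at distance more than $\delta_0R$ from $\Omega^*$.

For the last claim, let $h$ be the entropy on $[1/L,1]^n$ and $h'=\frac12\|\cdot\|^2$. Fix $\rho$ and $\delta=\delta_1/2$, and let $n\to\infty$ in (i) and (ii). □

## 5. Two methods for application

**Method 1.** (Explicit prediction) *Let Assumption 1.2 hold with $\theta=0$ and $0<a<b\le1$. Let $h$ be the entropy, $\mu=1$ and $2\overline\beta\le\eta$. With $\Pi$ the projection onto $[a,b]$, set*
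$$\tilde x_i^k=\Pi\big(x_i^k\exp(-\beta_kT_i(x^k))\big),\qquad e^k=\beta_k\big(T(\tilde x^k)-T(x^k)\big),$$
$$x_i^{k+1}=\Pi\big(x_i^k\exp(-\alpha_k\beta_kT_i(\tilde x^k))\big),$$
*where $\alpha_k$ is given by* (1.2).

**Remark 5.1.** Since $\|A_0\|\le2$, condition (1.1) holds, and Method 1 generates a run. One iteration takes order $n$ arithmetic operations and evaluations of $\exp$ and $\log$. For $1/n\le\delta\le\delta_1$ the total is $O(n^2/\delta)$. The same method with the Euclidean kernel needs at least order $n^3$ operations from its worst starting point. The acceleration is therefore not paid for by harder subproblems.

**Method 2.** (The exact Bregman proximal point algorithm [7]) *For $\beta_k\in[\underline\beta,\overline\beta]$, determine $x^{k+1}$ from*
$$\nabla h(x^k)\in\nabla h(x^{k+1})+\beta_k\hat T(x^{k+1}).$$

**Remark 5.2.** Here the inclusions in (1.1) and (1.2) hold with $e^k=0$, $\alpha_k=1$ and $\tilde x^k=x^{k+1}$. Since $s^k+u^k=0$, Lemma 2.1 follows directly from (2.1). Convergence then follows as in [13, Theorem 3.3]. The formula for $\alpha_k$ was used only in Lemma 2.1, so all results of Sections 3 and 4 hold for Method 2 as well.

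## 6. Concluding remarks

With bounded proximal parameters and kernels of bounded condition number, the choice of kernel can reduce the iteration count at fixed accuracy to the order of its square root, and no further. The entropy attains this gain over every quadratic kernel in $\mathcal H_L$, even when $L$ is arbitrarily close to $1$, with constants that depend on $L$.

The acceleration is proved for the cyclic problems of Assumption 1.2, and we do not claim an improvement of the worst case over all monotone operators. By Theorem 4.1, the kernels of Assumption 1.3 also need at least order $n^2$ iterations once $\delta$ is of order $1/n$. It would be interesting to know which other operators admit such a gain.
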